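# UNIFORM VALUE AND INDEX STRATEGIES IN ZERO-SUM GAMES FOR MULTI-PARAMETER PROCESSES

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players alternately advance one of $d$ independent Markov chains and collect arbitrary, player-dependent rewards. We solve this zero-sum game without discounting, for all finite chains and for ergodic chains on Borel spaces. The value and the optimal strategies are obtained from one equation for each chain and one scalar equation. For finite or uniformly ergodic chains, a single pair of stationary strategies is optimal up to a constant for all discount factors. For finite chains, the undiscounted game is solved exactly in polynomial time.

## 1. Introduction

We study the game of Yoshida [15], a two-player version of the bandit problem in the multi-parameter formulation of Mandelbaum [9]. There are $d$ independent Markov chains, called arms, with transition kernels $P^i$. Players A and B pull arms in turn, and only the pulled arm moves. A pull of arm $i$ earns $f^i$ when made by A and $g^i$ when made by B. Player A maximizes the difference of the earnings and B minimizes it. For each discount factor $\beta<1$, Theorem 2 of [15] gives the value and optimal Markov strategies. They depend on $\beta$ and come from Bellman's equation on the product of all the state spaces. Our aim is to remove both the discount and the product space.

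The general theory does not achieve this. For finite arms, Liggett and Lippman [8] give the existence of stationary average-optimal strategies. But the product space is exponentially large, so even the quasipolynomial algorithm of [11] gives no polynomial bound in the size of the arms. On Borel spaces, theorems such as that of Jaśkiewicz and Nowak [7] assume ergodicity under all stationary strategies. This fails here, since an arm that nobody pulls is frozen. For general games on a lattice, a stationary ergodic environment does not even ensure a limit value (Garnier and Ziliotto [4]). The closest explicit solution we know is that of Brown and Brown [3] for finite deterministic stacks with $f^i=g^i$. The bandit game of Brânzei and Peres [2] concerns private learning and is a different model.

Our solution is as follows. For a real number $t$, called the price, we solve on each arm the equation
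$$\varphi^i_t=\max\{t,\ f^i+g^i-P^i\varphi^i_t\}.$$
With $\mu^i$ the invariant law of arm $i$, we then determine $t$ from
$$\max_i\mu^i(f^i-\varphi^i_t)+\max_i\mu^i(g^i-\varphi^i_t)=0 .$$
The first maximum is the value per move. Each player pulls the arm with the largest index $\varphi^i_t$ if that index exceeds $t$, and otherwise pulls the arm attaining his own maximum. When the scalar equation has no root, a parity rule solves the game instead.

These strategies are exactly optimal for the long-run average, both almost surely and uniformly in expectation. For finite or uniformly ergodic arms they lose at most a constant, independent of $\beta$, in the discounted game. We do not claim exact optimality at a fixed $\beta$. For finite arms, what is new is the formula for the value, the form of the strategies and the polynomial algorithm. For general ergodic arms, the existence of the uniform value also appears to be new.

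Several ideas come from earlier work. Answering the opponent in the component he has just played, and taxing moves, go back to Milnor [10], Hanner [6] and Berlekamp [1]. The index equation has the form of Whittle's retirement equation [14], with the discount factor replaced by $-1$. The parity rule is related to the colouring strategies described in [3].

Sections 2.1 and 2.2 fix the model and solve the index equation for an arbitrary kernel. Section 2.3 proves two pathwise inequalities. Section 3.1 defines the value, and Section 3.2 constructs the strategies and proves their optimality. Section 3.3 gives the algorithm, and shows that indices assigned to each arm separately, as in Gittins [5], cannot solve this game.

## 2. The Undiscounted Game and Two Rules of Play

### 2.1. Arms, strategies and rewards

For $i=1,\dots,d$, let $X^i=(X^i_k)_{k\ge0}$ be independent Markov chains with Borel state spaces $E^i$ and kernels $P^i$. They start from $x=(x^1,\dots,x^d)$. Let $f^i,g^i$ be Borel functions bounded in absolute value by $M$, and put
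$$r^i=f^i+g^i,\qquad h^i=(f^i-g^i)/2 .$$
We drop the superscript when discussing one arm, and write $\|\cdot\|$ for the supremum norm. A Borel set $H$ is *absorbing* if $P(y,H)=1$ for all $y\in H$.

Player A moves at even times and B at odd times. The game in which B starts is obtained by exchanging their names. Let $a_n$ be the arm pulled at time $n$, and $N^i(n)$ the number of pulls of arm $i$ before time $n$. The position is $Y_n=(Y^i_n)_i$, where $Y^i_n=X^i_{N^i(n)}$. Strategies $\pi$ of A and $\sigma$ of B choose arms measurably from the observed history, possibly with independent randomization. A strategy is *stationary* if its choice is a function of $Y_n$.

For a family $u=(u^i)$ of bounded Borel functions, write
$$u[n]=u^{a_n}(Y^{a_n}_n),\qquad u[n+]=u^{a_n}(Y^{a_n}_{n+1}).$$
With $\mathcal G_n$ generated by $Y_0,a_0,\dots,Y_n,a_n$, we have
$$\mathbf E\big(u[n+]\mid\mathcal G_n\big)=(Pu)[n].\tag{2.1}$$
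The total gain of A and his expected discounted gain are
$$R_n=\sum_{k<n,\ k\text{ even}}f[k]-\sum_{k<n,\ k\text{ odd}}g[k],$$
$$V_\beta[\pi,\sigma](x)=\sum_{k\ge0}\beta^k\,\mathbf E^x_{\pi,\sigma}(R_{k+1}-R_k)=(1-\beta)\sum_{n\ge1}\beta^{n-1}\mathbf E^x_{\pi,\sigma}R_n .\tag{2.2}$$
Let $U_\beta$ be the value of the discounted game.

We call a martingale *negligible* if it starts at $0$ and has uniformly bounded increments. Such a martingale $Z_n$ satisfies $\mathbf EZ_n=0$ and $Z_n/n\to0$ a.s.

In [15] the reward is read after the transition. That convention is covered by using $P^if^i$ and $P^ig^i$ as our rewards, since by (2.1) this changes $R_n$ only by a negligible martingale.

### 2.2. The index equation

Fix one arm and $t\in\mathbb R$. The *index equation at price $t$* is
$$\varphi=T\varphi,\qquad\text{where }Tu=\max\{t,\ r-Pu\}.\tag{2.3}$$
The map $T$ is nonexpansive but need not be a contraction. Fixed points of such maps in $L^\infty$ were studied by Sine [12] and Soardi [13]. We need a Borel solution valid at every state, and construct one directly.

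**ITERATION 1.**

(1) Starting from the constant function $t$, put $u_-=\lim_nT^{2n}t$ and $u_+=\lim_nT^{2n+1}t$.

(2) Put $\varphi_t=\lim_nT^n\big((u_-+u_+)/2\big)$.

**LEMMA 1.** *For every kernel $P$, these limits exist pointwise, and $\varphi_t$ is a bounded Borel solution of (2.3).*

**PROOF.** The map $T$ preserves the bounds $t\le u\le\max\{t,\|r\|-t\}$. It reverses order, commutes with bounded pointwise limits, and satisfies
$$|Tu-Tv|\le P|u-v|.$$
Since $t\le Tt$ and $t\le T^2t$, the even iterates increase, the odd iterates decrease, and $u_-\le u_+$. Moreover $Tu_\pm=u_\mp$.

Put $v=(u_++u_-)/2$ and $\delta=(u_+-u_-)/2$. Then $|Tv-u_\pm|\le P\delta$. Hence $u_+-P\delta\le Tv\le u_-+P\delta$, that is,
$$|Tv-v|\le P\delta-\delta .$$
By induction, $|T^{n+1}v-T^nv|\le P^{n+1}\delta-P^n\delta$. The partial sums of the right side are at most $\|\delta\|$. Thus $T^nv$ converges boundedly, and its limit is fixed by $T$. □

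A bounded Borel function $\psi$ is *$t$-admissible* on an absorbing set $H$ if
$$\psi\ge t\quad\text{and}\quad\psi+P\psi\ge r\qquad\text{on }H.\tag{2.4}$$
Every solution $\varphi$ of (2.3) is $t$-admissible, and $\varphi+P\varphi=r$ wherever $\varphi>t$.

**LEMMA 2.** *On an absorbing set $H$, let $\varphi$ be a bounded solution of (2.3) and let $\psi$ be $t$-admissible. If $X_0\in H$, there is a negligible martingale $Z_n$ such that*
$$\sum_{k<n}(\psi-\varphi)(X_k)\ge Z_n-\|\psi-\varphi\| .$$

**PROOF.** Put $v=\psi-\varphi$. Then $v\ge0$ where $\varphi=t$, and $v+Pv\ge0$ where $\varphi>t$. Define $J_{-1}=0$ and
$$J_k=(1-J_{k-1})\,1_{\{\varphi(X_k)>t\}}.$$
The pairs $\{k,k+1\}$ with $J_k=1$ are disjoint, and $\varphi(X_k)=t$ at every time outside them. Therefore
$$\sum_{k<n}v(X_k)\ge\sum_{k<n}J_k\big(v(X_k)+v(X_{k+1})\big)-\|v\|\ge\sum_{k<n}J_k\big(v(X_{k+1})-Pv(X_k)\big)-\|v\|.$$
The last sum is a negligible martingale. □

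### 2.3. The price rule and the parity rule

The next two inequalities hold along every path. They need no recurrence assumption, and the starting time $m$ may be random.

Fix a price $t$ and an arm $p$, called the *home arm*. For each $i$, let $\varphi^i$ be a bounded solution of (2.3) on an absorbing set containing $Y^i_m$. The *price rule* $(t,p)$ is:

> If $\max_i\varphi^i(Y^i_n)>t$, pull the first arm attaining the maximum. Otherwise pull arm $p$.

Put
$$\rho^p=f^p-\varphi^p,\qquad \rho^i=P^i\varphi^i-g^i\quad(i\ne p).\tag{2.5}$$

**PROPOSITION 1.** *If A follows the price rule from time $m$ on, then for every play of B and all $n\ge m$,*
$$R_n-R_m\ge\sum_{m\le k<n}\rho[k]+\sum_{m\le k<n,\ k\text{ odd}}\big(\varphi[k+]-(P\varphi)[k]\big)-2\max_i\|\varphi^i\|.$$

**PROOF.** By (2.3), on every arm,
$$f-\varphi\le P\varphi-g,\quad\text{with equality where }\varphi>t.\tag{2.6}$$
Put $W_k=\max_i\varphi^i(Y^i_k)$.

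Let $k\ge m$ be even. If $W_k>t$, the arm pulled has index $W_k$, and equality holds in (2.6). If $W_k=t$, the arm pulled is $p$, and its index is again $W_k$. In both cases
$$f[k]=\rho[k]+W_k .$$

Let $k\ge m$ be odd. By (2.6), $\rho\le P\varphi-g$ on every arm. Also $\varphi[k+]\le W_{k+1}$. Hence
$$-g[k]\ge\rho[k]+\big(\varphi[k+]-(P\varphi)[k]\big)-W_{k+1}.$$
On summing, all the terms $W_k$ cancel except possibly $W_m$ and $W_n$. □

**PROPOSITION 2.** *Suppose that from time $m$ on, each arm $i$ carries a label $\ell^i_n=\pm1$ which changes sign exactly when that arm is pulled. Suppose that at each turn of A the number of positive labels is odd, and A pulls an arm with a positive label. Then for every play of B and all $n\ge m$,*
$$R_n-R_m\ge\sum_{m\le k<n}\Big(h[k]+\tfrac12\ell^{a_k}_k\,r[k]\Big)-2dM .$$

**PROOF.** We have $f=h+r/2$ and $-g=h-r/2$. So the $k$-th summand equals $R_{k+1}-R_k$ unless B pulls an arm with a positive label. In that case the error is at most $2M$.

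Between consecutive turns of A, the number of positive labels falls by two if B makes such a pull, and is unchanged otherwise. This number lies between $1$ and $d$. Allowing for one move of B before A's first turn, there are at most $(d+1)/2\le d$ such pulls. □

## 3. The Uniform Value and the Uniformly Optimal Strategies

In this section we average the right sides of Propositions 1 and 2, and choose the price so that the guarantees of the two players meet.

### 3.1. Ergodic classes and the price equation

Consider one arm with an ergodic invariant probability $\mu$. By the mean ergodic theorem for the contraction $-P$ on $L^2(\mu)$, the functions
$$e_n=\frac1n\sum_{k<n}(-P)^kr$$
converge to the orthogonal projection $e$ of $r$ onto $\ker(I+P)$. For the stationary chain,
$$\mathbf E\big(e(X_0)+e(X_1)\big)^2=2\mu(e^2)+2\mu(e\,Pe)=0 .$$
Thus $e(X_1)=-e(X_0)$ a.s., and by ergodicity $|e|$ is a.e. equal to a constant, which we call $2\kappa$.

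If $\kappa>0$, choose a Borel function $s$ with values $\pm1$ such that $e=2\kappa s$ a.e. If $\kappa=0$, put $s=0$. The latter always occurs when $-1$ is not an eigenvalue of $P$. Since $\mu(re)=\mu(e^2)$, and $I+P$ divides $I-(-P)^k$, we have
$$\mu(s)=0,\qquad\mu(rs)=2\kappa,\qquad r=(I+P)w_n+e_n\tag{3.1}$$
for some bounded Borel functions $w_n$. Define $\Phi(t)=\mu(\varphi_t)$.

**LEMMA 3.** *Let $H$ be absorbing with $\mu(H)=1$.*

(i) *$\Phi(t)$ is the minimum of $\mu(\psi)$ over the functions $\psi$ that are $t$-admissible on $H$. Every bounded solution of (2.3) on $H$ attains this minimum.*

(ii) *$\Phi$ is nondecreasing and $1$-Lipschitz, and $\Phi(t)\ge t$.*

(iii) $\lim_{t\to-\infty}\Phi(t)=\mu(r)/2+\kappa$.

**PROOF.** (i) Take expectations in Lemma 2 for the stationary chain, divide by $n$, and let $n\to\infty$.

(ii) If $t<t'$, then $\varphi_{t'}$ is $t$-admissible and $\varphi_t+t'-t$ is $t'$-admissible. Now use (i) and $\varphi_t\ge t$.

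(iii) Since $s$ alternates along the stationary chain, $\mu(s\,P\psi)=-\mu(s\psi)$. Multiplying $\psi+P\psi\ge r$ by $1+s\ge0$ and integrating therefore gives $2\mu(\psi)\ge\mu(r)+2\kappa$.

Conversely, put $\psi_n=w_n+\kappa+(e_n-2\kappa)^+$. By (3.1),
$$\psi_n+P\psi_n\ge r-e_n+2\kappa+(e_n-2\kappa)^+\ge r .$$
So $\psi_n$ is $t$-admissible for $t\le-\|\psi_n\|$. We have $2\mu(w_n)=\mu(r)-\mu(e_n)$ and $e_n\to2\kappa s$ in $L^2(\mu)$. Hence $\mu(\psi_n)\to\mu(r)/2+\kappa$. □

**LEMMA 4.** *There is an absorbing set $H$ with $\mu(H)=1$ such that the following hold for every starting point in $H$.*

(a) *Almost surely, $s(X_{k+1})=-s(X_k)$ for all $k$, and $n^{-1}\sum_{k<n}(-1)^kr(X_k)\to2\kappa s(X_0)$.*

(b) *If $u$ is $f$, $g$, $\varphi$ or $P\varphi$, where $\varphi$ is a bounded solution of (2.3) on $H$ at any price, then $n^{-1}\sum_{k<n}u(X_k)\to\mu(u)$ a.s.*

**PROOF.** We first prove (a) for the stationary chain. If $\kappa>0$, then $(-1)^kr(X_k)=s(X_0)\,(rs)(X_k)$, and Birkhoff's theorem applies. If $\kappa=0$, note that $\sum_{k<n}(-1)^k(w_m+Pw_m)(X_k)$ is a telescoping sum plus a negligible martingale. By (3.1) and Birkhoff's theorem,
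$$\limsup_n\Big|\frac1n\sum_{k<n}(-1)^kr(X_k)\Big|\le\mu(|e_m|),$$
and the right side tends to $0$ as $m\to\infty$.

Let $\Gamma$ be the set of paths satisfying (a), and satisfying the limit in (b) for $f$, $g$ and all $\varphi_t$ with rational $t$. It has stationary probability one, and the shift maps it into itself. Hence $H=\{y:\mathbf P^y(\Gamma)=1\}$ is absorbing and $\mu(H)=1$.

Let $\varphi$ solve (2.3) on $H$ at a price $t$, and let $t'>t$ be rational. Apply Lemma 2 to the $t$-admissible function $\varphi_{t'}$ and to the $t'$-admissible function $\varphi+t'-t$. This shows that a.s. all limit points of the averages of $\varphi$ lie in $[\Phi(t')-(t'-t),\Phi(t')]$. Letting $t'\downarrow t$ proves (b) for $\varphi$. It follows for $P\varphi$ because $\sum_{k<n}(\varphi(X_{k+1})-P\varphi(X_k))$ is negligible. □

We call such a pair $c=(H,\mu)$ an *ergodic class*, and denote its data by $\mu_c,\kappa_c,\Phi_c$. From now on we make the following assumption.

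**(A1)** *Each arm $i$ has finitely many pairwise disjoint ergodic classes, whose union $D^i$ it enters a.s. from every state.*

Every finite arm satisfies (A1), with its recurrent classes. So does every positive Harris recurrent arm. By Lemma 4, any arm with an ergodic invariant probability satisfies (A1) after a null set of states is removed. This includes stationary ergodic reward sequences that are revealed to the players in advance.

Some assumption is necessary. Take $d=1$ and $X_k=k$, and let $f=-g$ be a bounded sequence whose Abel means diverge. Then $(1-\beta)U_\beta$ has no limit.

For a class $c$, put
$$F_c(t)=\mu_c(f)-\Phi_c(t),\qquad G_c(t)=\Phi_c(t)-\mu_c(g).$$
Let $\tau^i$ be the entrance time of the chain $X^i$ into $D^i$, and let $c^i$ be the class entered. Write $\mu^i,\kappa^i,s^i$ for the data of this class, and put $\varepsilon^i=(-1)^{\tau^i}s^i(X^i_{\tau^i})$. These random variables depend on the paths of the arms, and not on the strategies. Define
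$$F(t)=\max_iF_{c^i}(t),\qquad G(t)=\min_iG_{c^i}(t).$$
By Lemma 3, both functions are continuous, $F$ is nonincreasing, $G$ is nondecreasing, and $F<G$ for large $t$. Their limits at $-\infty$ are
$$F_*=\max_i\big(\mu^i(h^i)-\kappa^i\big),\qquad G_*=\min_i\big(\mu^i(h^i)+\kappa^i\big).$$
The *price equation* is
$$F(t)=G(t).\tag{3.2}$$
We define a random variable $\Lambda$ as follows.

* **Case I: (3.2) has a root.** Let $t^*$ be its largest root, and put $\Lambda=F(t^*)$.
* **Case II: (3.2) has no root.** Then $F<G$ everywhere, so $F_*\le G_*$. Put $\Lambda=G_*$ if the number of $i$ with $\varepsilon^i=1$ is odd, and $\Lambda=F_*$ otherwise.

Note that $F_*<G_*$ forces $\kappa^i>0$ for every $i$. So parity affects $\Lambda$ only when all the arms are periodic. In both cases, monotonicity shows that
$$\Lambda\text{ lies between }F(t)\text{ and }G(t)\quad\text{for every }t.\tag{3.3}$$
The variable $\Lambda$ takes finitely many values. We put $\lambda(x)=\mathbf E^x\Lambda$.

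### 3.2. Construction of the strategies and their optimality

The strategy $\pi^*$ of A consists of three instructions. The last two apply once every arm has entered its class, so that the classes can be read from the position.

**(S1)** If $Y^i_n\notin D^i$ for some $i$, pull the first such arm.

**(S2)** In Case I, follow the price rule $(t^*,p)$, where $p$ is the first arm with $F_{c^p}(t^*)=F(t^*)$. Any fixed bounded solutions of (2.3) on the classes may be used.

**(S3)** In Case II, give arm $i$ the label $s^i(Y^i_n)$ if $\kappa^i>0$, and the label $(-1)^{N^i(n)}$ if $\kappa^i=0$. If the number of positive labels is even, reverse the label of the first arm $p$ with $\mu^p(h^p)-\kappa^p=F_*$. Then pull the first arm with a positive label.

The strategy $\sigma^*$ of B is defined in the same way, with $f$ and $g$ exchanged. This exchange preserves $r,\varphi,\kappa,s$ and the price equation. It replaces $(h,F,G)$ by $(-h,-G,-F)$.

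Neither strategy depends on the initial state, the horizon or the discount factor. Both are stationary, except that in Case II they use the parity of $N^i(n)$ for arms with $\kappa^i=0$.

**THEOREM 1.** *Assume (A1). Then $\lambda$ is the uniform value of the game, and $\pi^*,\sigma^*$ are optimal. Precisely, the following hold for every initial state $x$.*

(i) *For all strategies $\pi$ and $\sigma$,*
$$\liminf_n\frac{R_n}n\ge\Lambda\quad\mathbf P^x_{\pi^*,\sigma}\text{-a.s.},\qquad\limsup_n\frac{R_n}n\le\Lambda\quad\mathbf P^x_{\pi,\sigma^*}\text{-a.s.}$$

(ii) *There are numbers $\gamma_n(x)=o(n)$ such that for all $n$, $\pi$ and $\sigma$,*
$$\mathbf E^x_{\pi,\sigma^*}R_n-\gamma_n(x)\le n\lambda(x)\le\mathbf E^x_{\pi^*,\sigma}R_n+\gamma_n(x).$$

**PROOF.** Let A use $\pi^*$ against an arbitrary $\sigma$. Let $\zeta$ be the first time at which $Y^i_\zeta\in D^i$ for all $i$, and put $\tau=\sum_i\tau^i$. Instruction (S1) is used at most $\tau$ times, so $\zeta\le2\tau+1$.

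For each arm we shall define a sequence $(\xi^i_k)_{k\ge\tau^i}$ whose averages converge a.s. to a limit $\bar\xi^i\ge\Lambda$.

*Case I.* Put $\xi^i_k=\rho^i(X^i_k)$, with $\rho$ as in (2.5). Only finitely many families $\rho$ can occur. Lemma 4(b) and the strong Markov property at $\tau^i$ give
$$\bar\xi^p=F_{c^p}(t^*)=\Lambda,\qquad\bar\xi^i=G_{c^i}(t^*)\ge G(t^*)=\Lambda\quad(i\ne p).$$

*Case II.* For $n\ge\zeta$, the label of arm $i$ before any reversal is $\omega^i(-1)^{N^i(n)}$. Here $\omega^i=\varepsilon^i$ if $\kappa^i>0$, and $\omega^i=1$ otherwise. Since $\sum_iN^i(n)=n$, the number of positive labels is congruent to
$$n+\#\{i:\omega^i=1\}\pmod2.\tag{3.4}$$
Thus from time $\zeta$ on, A reverses the label of arm $p$ either at all his turns or at none. In the former event, replace $\omega^p$ by $-\omega^p$. The resulting labels satisfy the hypotheses of Proposition 2. Put
$$\xi^i_k=h^i(X^i_k)+\tfrac12\omega^i(-1)^kr^i(X^i_k).$$
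By Lemma 4, $\bar\xi^i=\mu^i(h^i)+\omega^i\varepsilon^i\kappa^i$.

Without a reversal, every $\bar\xi^i$ is at least $G_*\ge\Lambda$. With a reversal, $\bar\xi^p=F_*$ and the other limits are at least $G_*\ge F_*$. In that event $\Lambda=F_*$, because either $F_*=G_*$, or all the $\kappa^i$ are positive and (3.4) shows that $\#\{i:\varepsilon^i=1\}$ is even. So $\bar\xi^i\ge\Lambda$ for all $i$.

*Both cases.* Set $\xi^i_k=\bar\xi^i$ for $k<\tau^i$, and put
$$\Delta_n=\sum_i\max_{m\le n}\Big|\sum_{k<m}(\xi^i_k-\bar\xi^i)\Big| .$$
The $\xi^i_k$ are uniformly bounded and are functions of the paths of the arms alone. Hence $\Delta_n$ does not depend on $\sigma$, and $\Delta_n/n\to0$ a.s. and in $L^1$.

Apply Proposition 1 or 2 with $m=\zeta\le n$, and group the terms of its first sum by arms. That sum equals
$$\sum_i\ \sum_{N^i(\zeta)\le k<N^i(n)}\xi^i_k\ \ge\ (n-\zeta)\Lambda-2\Delta_n .$$
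Let $Z_n$ be the second sum in Proposition 1, with $Z_n=0$ in Case II and for $n\le\zeta$. Since $\zeta$ is a stopping time and the classes are known at that time, (2.1) shows that $Z_n$ is a negligible martingale. Adding the moves before $\zeta$, we obtain a constant $K$ such that, for all $n$,
$$R_n\ge n\Lambda+Z_n-2\Delta_n-K\big(1+\min\{\tau,n\}\big).\tag{3.5}$$
Dividing by $n$ proves A's half of (i). Taking expectations proves his half of (ii), because $\mathbf E\Delta_n$ and $\mathbf E\min\{\tau,n\}$ are $o(n)$ and do not depend on $\sigma$.

For B, exchange $f$ with $g$ and even times with odd times, and replace $R_n$ by $-R_n$. The same argument gives him the rate $-G(t^*)=-\Lambda$ in Case I. In Case II it gives him $-G_*$ with a reversal and $-F_*$ without one. If $F_*=G_*$, both equal $-\Lambda$. If $F_*<G_*$, then (3.4) with $n$ odd shows that he reverses exactly when $\#\{i:\varepsilon^i=1\}$ is odd. So his rate is again $-\Lambda$. □

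We next bound the error by a constant, under the following assumption.

**(A2)** *Assumption (A1) holds, $\sup_y\mathbf E^y\tau^i<\infty$ for each $i$, and on each class the equations*
$$(I-P)w=u-\mu(u),\qquad(I+P)w'=r-2\kappa s\tag{3.6}$$
*have bounded Borel solutions for every bounded Borel function $u$.*

Every finite arm satisfies (A2). Indeed, on a recurrent class $L^2(\mu)$ is finite-dimensional, and by the mean ergodic theorem the range of $I\pm P$ is the orthogonal complement of its kernel.

Every uniformly ergodic arm, meaning one for which $P^n\to\mu$ geometrically in operator norm, also satisfies (A2). Here $\kappa=0$, and we may take
$$w=\sum_{n\ge0}P^n(u-\mu(u)),\qquad w'=\tfrac12\mu(r)+\sum_{n\ge0}(-P)^n(r-\mu(r)).$$
The whole state space is a class, since (a) and (b) follow from (3.6) by telescoping.

**THEOREM 2.** *Assume (A2). Then $\pi^*$ and $\sigma^*$ are stationary, and Theorem 1(ii) holds with $\gamma_n(x)=C$, a constant independent of $n$ and $x$.*

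**PROOF.** On a class, $\psi=w'+\kappa$ satisfies $\psi+P\psi=r+2\kappa(1-s)\ge r$ and $\mu(\psi)=\mu(r)/2+\kappa$. By Lemma 3, $\Phi$ is constant for $t\le-\|w'\|$. Thus $F(t)=F_*$ and $G(t)=G_*$ for all sufficiently negative $t$. In Case II it follows that $F_*<G_*$, so every $\kappa^i$ is positive. This proves stationarity.

In the proof of Theorem 1 we now have $\xi^i_k=\rho^i(X^i_k)$ for $k\ge\tau^i$ in both cases, where $\rho^i=h^i\pm s^ir^i/2$ in Case II. The family $\rho$ is known at time $\zeta$, has finitely many possible values, and satisfies $\mu^i(\rho^i)=\bar\xi^i\ge\Lambda$.

Solve $(I-P^i)w^i=\rho^i-\mu^i(\rho^i)$, and put $S_k=\sum_iw^i(Y^i_k)$ for $k\ge\zeta$. The variables $S_k$ are uniformly bounded. By (2.1), on $\{\zeta\le k\}$,
$$\rho[k]-\Lambda\ge w[k]-(Pw)[k]=\mathbf E(S_k-S_{k+1}\mid\mathcal G_k).$$
Consequently
$$\mathbf E\sum_{\zeta\le k<n}(\rho[k]-\Lambda)\ge\mathbf E(S_\zeta-S_n;\ \zeta<n),$$
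which is bounded below by a constant. Propositions 1 and 2 now give
$$\mathbf E^x_{\pi^*,\sigma}R_n\ge n\lambda(x)-K'(1+\mathbf E^x\tau)$$
for a constant $K'$, and $\mathbf E^x\tau$ is bounded by (A2). The same argument applies to B. □

We can now return to the discounted game of [15].

**COROLLARY 1.** *Under (A1), each of*
$$(1-\beta)U_\beta(x),\qquad(1-\beta)\inf_\sigma V_\beta[\pi^*,\sigma](x),\qquad(1-\beta)\sup_\pi V_\beta[\pi,\sigma^*](x)$$
*tends to $\lambda(x)$ as $\beta\uparrow1$. Under (A2), for all $\beta\in(0,1)$, all $x$, and all $\pi,\sigma$,*
$$\Big|U_\beta(x)-\frac{\lambda(x)}{1-\beta}\Big|\le C,\qquad V_\beta[\pi,\sigma^*](x)-2C\le U_\beta(x)\le V_\beta[\pi^*,\sigma](x)+2C .$$

**PROOF.** Put $\gamma(\beta)=(1-\beta)\sum_{n\ge1}\beta^{n-1}\gamma_n(x)$. By (2.2) and Theorem 1,
$$\frac{\lambda}{1-\beta}-\gamma(\beta)\le\inf_\sigma V_\beta[\pi^*,\sigma]\le U_\beta\le\sup_\pi V_\beta[\pi,\sigma^*]\le\frac{\lambda}{1-\beta}+\gamma(\beta).$$
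Under (A1) we have $(1-\beta)\gamma(\beta)\to0$. Under (A2) we may take $\gamma(\beta)=C$. □

**COROLLARY 2.** *Suppose that (A1) holds with one class for each arm, and that $\kappa^j=0$ for at least one $j$. Then $\lambda$ is constant, and all but at most two suitably chosen arms can be deleted without changing it.*

**PROOF.** In Case I, keep the home arms of the two players. The number $t^*$ still solves (3.2), with the same value. In Case II we have $\mu^j(h^j)\le F_*\le G_*\le\mu^j(h^j)$, so it suffices to keep arm $j$. □

### 3.3. Finite arms

The game has $\prod_i|E^i|$ positions for each player. The number of combinations of recurrent classes may also be exponential in $d$. Neither set has to be enumerated.

**THEOREM 3.** *For arbitrary finite arms with rational data, $\lambda(x)$ and the moves of $\pi^*$ and $\sigma^*$ at any given position can be computed exactly, in time polynomial in the total bit length of $(P^i,f^i,g^i)_{i\le d}$.*

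**PROOF.** We use the polynomial-time solvability of rational linear programs. The recurrent classes and their data $\mu_c,\kappa_c,s$ are found by graph search and linear algebra. The law of $(c^i,\varepsilon^i)$ is found from the entrance probabilities of the chain $(X^i_k,(-1)^k)$.

*The price.* For two classes $c,c'$, possibly equal, let $t_{cc'}$ be the largest $t$ with $F_c(t)\ge G_{c'}(t)$, or $-\infty$ if there is none. By Lemma 3(i), this is a linear program: maximize $t$ over $(t,\psi,\psi')$, where $\psi$ and $\psi'$ satisfy (2.4) on $c$ and $c'$ respectively, and
$$\mu_c(\psi)+\mu_{c'}(\psi')\le\mu_c(f)+\mu_{c'}(g).$$
Case I holds exactly when some $t_{c^ic^j}$ is finite, and then $t^*=\max_{i,j}t_{c^ic^j}$. For a maximizing pair, continuity gives $F_{c^i}(t^*)=G_{c^j}(t^*)$. This number is $\Lambda$, because
$$F_{c^i}(t^*)\le F(t^*)=G(t^*)\le G_{c^j}(t^*).$$
The home arms are found by evaluating each $\Phi_{c^i}(t^*)$ through Lemma 3(i).

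*The indices.* On a class, put $q=r-2t^*$. Then $\varphi=t^*+y$ solves (2.3) exactly when $y=\max\{0,q-Py\}$. For $0<\alpha<1$, consider the discounted dynamic programming equation
$$v=\max\{\alpha Pv,\ q+\alpha^2P^2v\}.$$
Its unique solution minimizes the sum of the coordinates of $v$ among vectors dominating both terms on the right. So it is found by a linear program.

The vector $y_\alpha=v-\alpha Pv$ satisfies $y_\alpha=\max\{0,q-\alpha Py_\alpha\}$, and hence $0\le y_\alpha\le\|q\|$. Put $S=\{y_\alpha>0\}$. Up to an error of at most $(1-\alpha)\|q\|$ in each constraint, $y_\alpha$ satisfies
$$y\ge0,\qquad y+Py\ge q,\qquad y=0\text{ off }S,\qquad y+Py=q\text{ on }S.\tag{3.7}$$
By Farkas' lemma and Cramer's rule, an infeasible rational linear system of bit length $L$ remains infeasible when its constraints are relaxed by $2^{-Q(L)}$, for a universal polynomial $Q$. The length of (3.7) is polynomially bounded, uniformly in $S$. We can therefore fix in advance an $\alpha$ with polynomially many bits for which (3.7) is feasible. Any solution of (3.7) is a solution $y$ of the required equation. This determines the moves of $\pi^*$ and $\sigma^*$.

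*The value.* The variable $\Lambda$ takes its values in the set
$$\mathcal L=\{F_c(t_{cc'}):t_{cc'}>-\infty\}\cup\{\mu_c(h)\pm\kappa_c\},$$
which has polynomial size. It suffices to compute $\mathbf P^x(\Lambda>z)$ for each midpoint $z$ of two consecutive elements of $\mathcal L$.

Let $\theta_c$ be the largest $t$ such that
$$\Phi_c(t)\le\max\{\mu_c(f)-z,\ \mu_c(g)+z\},$$
or $-\infty$ if there is none. This is again a linear program. For $t>\theta_c$ we have $F_c(t)<z<G_c(t)$. If $\theta_c$ is finite, then $F_c(\theta_c)=z$ when $\mu_c(h)\ge z$, and $G_c(\theta_c)=z$ otherwise. Put $\theta=\max_i\theta_{c^i}$.

Suppose that $\theta$ is finite, and let $i$ be the first arm attaining it. By continuity, $F(\theta)\le z\le G(\theta)$. The first inequality is an equality if $\mu^i(h^i)\ge z$, and the second is an equality otherwise. By (3.3) and $\Lambda\ne z$, we have $\Lambda>z$ exactly when $\mu^i(h^i)\ge z$.

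Suppose that $\theta=-\infty$. Then Case II holds, and $F_*<z<G_*$ because $z\notin\mathcal L$. So $\Lambda>z$ exactly when $\#\{i:\varepsilon^i=1\}$ is odd.

Put $b_i=\mathbf P^x(\theta_{c^i}=-\infty)$ and $b_i'=\mathbf P^x(\theta_{c^i}=-\infty,\ \varepsilon^i=1)$. Independence of the arms gives
$$\begin{aligned}\mathbf P^x(\Lambda>z)={}&\sum_i\ \sum_{c:\ \theta_c>-\infty,\ \mu_c(h)\ge z}\mathbf P^x(c^i=c)\prod_{j<i}\mathbf P^x(\theta_{c^j}<\theta_c)\prod_{j>i}\mathbf P^x(\theta_{c^j}\le\theta_c)\\&+\frac12\Big(\prod_ib_i-\prod_i(b_i-2b_i')\Big).\end{aligned}$$
This expression can be evaluated in polynomial time. □

Our indices depend on the other arms through the price. The last example shows that some such dependence is unavoidable.

**EXAMPLE.** Arm 1 has two states and is resampled uniformly at each pull. In one state $f=g=0$, and in the other $f=g=6$. Arm 2 has a single state with $f=g=2$. Arm 3 has a single state with $f=0$ and $g=10$.

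With arms 1 and 2 we have $F=-G$ and $F_*=G_*=0$, so $\lambda=0$. With all three arms, $\varphi=t$ solves (2.3) on every arm for $t\ge6$. In that range $F(t)=3-t$ and $G(t)=t-10$. Hence $t^*=13/2$ and $\lambda=-7/2$.

Suppose that A uses the same fixed ranking of the four states in both games.

* If arm 2 is ranked above some state of arm 1, let B always pull arm 3 in the three-arm game. Then A pulls arm 1 only finitely often, a.s. His average gain per move is at most $(2-10)/2=-4<-7/2$.
* Otherwise A always pulls arm 1 in the two-arm game. Let B pull arm 1 when it shows $6$, and arm 2 when it does not. On average B earns $4$ per round and A earns $3/2$. So A's average gain per move is $-5/4<0$.

Thus no ranking assigned to the arms separately is average-optimal in both games.
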